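# Testing Exogeneity in a Nonparametric Demand Model with Berkson Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Household surveys often record a local average price in place of the price paid. Blundell, Horowitz and Parey proposed an asymptotic test of price exogeneity under such Berkson errors, assuming parametric demand, scalar heterogeneity and a known error distribution. We show that their test can reject a true null hypothesis with probability tending to one, and we construct a test that needs none of these three assumptions. Our null hypothesis is that tastes are independent of the recorded price, income and the instrument jointly. Given bounded covariates, the Slutsky inequality and a known smoothness bound on the error distribution, the test is valid at every sample size. It is consistent against every form of conditional dependence on the instrument, with a root-$n$ detection threshold in each fixed direction. When the covariate density is bounded away from zero and infinity, it attains the adaptive minimax rate against Hölder departures of order above $3/4$. A directed version attains the local Neyman–Pearson bound in a chosen direction. For errors that are additive in the price level, we give a sign test that is valid under any error distribution.

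**JEL:** C12, C14, D12

**Keywords:** consumer demand, exogeneity, Berkson errors, Slutsky inequality, finite-sample inference, minimax testing.

## 1 Introduction

Prices in household data raise two difficulties. The recorded price is often an average over a local market, so that it differs from the price paid by a Berkson error. It may also be related to local tastes, which biases estimated price responses. A researcher with an instrument will want to check for the second problem while allowing for the first.

We study this question in the model

$$Q=G(P^\star,Y,U), \tag{1}$$

in which a household with income $Y$ and unobserved tastes $U$ buys quantity $Q$ at price $P^\star$. The data contain $Q$, $Y$, an instrument $W$ and a recorded price $P$. The leading cases are $P^\star=P+\epsilon$ and $\log P^\star=P+\epsilon$, with an independent error $\epsilon$.

Blundell, Horowitz and Parey (2019), henceforth BHP, give the only exogeneity test for this model of which we are aware. Their main theoretical result is a weighted chi-square approximation to its null distribution. It requires $G$ to be known up to finitely many parameters and increasing in a scalar $U$, and it requires the density of $\epsilon$ to be known. We show in Section 2.3 that the approximation can fail even under these conditions.

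This paper develops a test that is valid in finite samples when $G$ is unknown and possibly discontinuous, $U$ has any dimension, and the error distribution is known only to satisfy a smoothness bound. The covariates must be bounded but need not have a density. The test rests on an interaction between the measurement error and consumer theory. The Berkson error makes the distribution of demand smooth in the recorded price. The Slutsky inequality bounds income effects on one side by price effects, and so turns this smoothness into bounded variation in income. As a result, price and income can be partialled out with a total bias of order $n^{1/3}\log n$, against sampling noise of order $n^{1/2}$. We can therefore allow for the worst possible bias without losing rate optimality.

Nonparametric exogeneity tests for correctly measured regressors are developed by Blundell and Horowitz (2007), Fève et al. (2018), Breunig (2020), Fu et al. (2021) and Song and Yuan (2026). They are asymptotic and assume smoothness of the unknown functions. Koul and Song (2009) test the fit of a parametric Berkson regression.

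Our null hypothesis implies a conditional independence restriction, which cannot be tested without further structure (Shah and Peters, 2020). Neykov et al. (2021), Kim et al. (2022) and Chen et al. (2026) obtain tests by assuming smoothness in the conditioning variables. The closest finite-sample result is that of Hore et al. (2025), who instead assume stochastic monotonicity. In a demand model, their assumption follows if the good is normal and the Slutsky inequality holds. It does not follow from the Slutsky inequality alone, which orders each quantity threshold along a different direction.

Section 2 sets out the model and examines the BHP test. Section 3 presents the new test and its optimality properties. Section 4 gives the sign test, and Section 5 concludes. Proofs are in the Appendix.

## 2 Berkson Errors and the Null Hypothesis

### 2.1 The Demand Model

We observe a random sample of $n$ copies of $(Q,X)$, where $Q\ge0$ and $X=(P,Y,W)\in[0,1]^3$. For bounded covariates this is a normalization. We rescale $P$ and $W$, choose the unit of money so that incomes lie in an interval of length one, and measure $Y$ from the left end of that interval. The function $G$ is measurable. The null hypothesis is

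$$H_0:\quad U\text{ is independent of }X.$$

Fix a constant $L\ge1$.

**Assumption 1.** The distribution of $P^\star$ given $(X,U)$ depends only on $P$, and is denoted by $\mu_P$. For every Borel function $g$ with values in $[0,1]$:

(i) the function $p\mapsto\int g\,d\mu_p$ has an $L$-Lipschitz derivative on $[0,1]$;

(ii) $\left|\int[g(p^\star+t)-g(p^\star)]\,\mu_p(dp^\star)\right|\le Lt$ for all $p$ and all $t>0$.

The specification in BHP's exogeneity test is $\log P^\star=p_0+p_1P+\epsilon$ with $\epsilon\sim N(0,\sigma^2)$, where $p_0$ and $p_1>0$ undo the rescaling. It satisfies Assumption 1 if $L\ge\max\{p_1^2/\sigma^2,\ e^{\sigma^2/2-p_0}/\sigma\}$. Part (i) follows by differentiating the normal density twice. Part (ii) holds because shifting a unimodal density by $t$ changes any probability by at most $t$ times the maximum of the density. Thus it suffices to know an interval that contains $\sigma$.

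### 2.2 Shape Restrictions

Let $H(q\mid p^\star,y)=\Pr[G(p^\star,y,U)\le q]$.

**Assumption 2.** At least one of the following holds.

(i) For all $p^\star$, all $q,t>0$ and all $y$ with $0\le y\le y+tq\le1$,

$$H(q\mid p^\star,y)\le H(q\mid p^\star+t,\,y+tq). \tag{2}$$

(ii) For all $q$ and $p^\star$, the total variation of $H(q\mid p^\star,\cdot)$ on $[0,1]$ is at most $L$.

Condition (2) is the Slutsky inequality in integrated form. It holds for any heterogeneity if each household satisfies the weak axiom of revealed preference over the good and a numeraire (Hoderlein and Stoye, 2015; see also Dette et al., 2016). With scalar monotone heterogeneity, $H=G^{-1}$, and the differential form of (2) is the shape constraint that BHP impose in estimation.

Part (ii) is an alternative that does not use rationality. It holds for any normal good. With $L\ge3$ it also covers BHP's unconstrained specification, in which $G^{-1}$ lies in $[0,1]$ and is cubic in log income.

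A *null model* is one that satisfies $H_0$ and Assumptions 1 and 2. Write $F(q\mid x)=\Pr(Q\le q\mid X=x)$. In a null model,

$$F(q\mid p,y,w)=m(q\mid p,y):=\int H(q\mid p^\star,y)\,\mu_p(dp^\star). \tag{3}$$

Let $\mathcal M$ be the set of functions $m$ that arise in this way.

Assumption 2 cannot simply be dropped. Without it, every distribution in which $Q$ is independent of $(P,W)$ given $Y$ satisfies $H_0$: take $G$ to be the conditional quantile function of $Q$ given $Y$. By Theorem 2 of Shah and Peters (2020), a test with level $\alpha$ at all absolutely continuous distributions of this kind has power at most $\alpha$ at every absolutely continuous alternative.

### 2.3 Relation to the Existing Test

BHP take $U$ to be uniform on $[0,1]$ and work under the separate restrictions

$$U\text{ is independent of }(P,Y),\qquad \Pr(U\le\tau\mid Y,W)=\tau. \tag{4}$$

They average the indicator of $\hat G^{-1}(P_i+\varepsilon,Y_i,Q_i)\le\tau$ over the error distribution and subtract $\tau$. They then smooth over $(Y,W)$ with bandwidth $h$. Their statistic is $nh^2$ times the integrated square of the result.

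The derivation identifies $G^{-1}(P_i+\varepsilon,Y_i,Q_i)$ with $U_i$. This is correct when $\varepsilon$ is the household's own error, but not when it is a variable of integration. Part (a) below gives the consequence. Parts (b) and (c) explain why we test $H_0$, which is stronger than (4).

**Proposition 1.**

*(a) For every $\tau\in(0,1)$ other than $1/2$, there is a log-linear model with normal Berkson errors that satisfies $H_0$ and BHP's assumptions, and in which their test, with any bounded kernel and bandwidth that they allow, rejects with probability tending to one.*

*(b) Suppose that $P=\pi(Y,W)+V$, where $\pi$ is bounded and $(U,V)$ is independent of $(Y,W)$. Then $H_0$ holds if and only if $U$ is independent of $(P,Y)$.*

*(c) In this part only, let the covariates be unbounded. Let $W,V,\zeta$ be standard normal and $\epsilon\sim N(0,\sigma^2)$, with these variables and $Y$ mutually independent. Consider the endogenous model*

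$$P=W+V,\qquad \log P^\star=P+\epsilon,\qquad \log Q=-\log P^\star+2\delta_nV+\zeta. \tag{5}$$

*Suppose that a sequence of tests has level $\alpha$ in every log-linear demand model that satisfies (4) and has these distributions of $X$ and $\epsilon$. If $0<\delta_n=o(1/\log n)$, its limiting power against (5) is at most $\alpha$.*

The two formulations therefore agree under a standard first stage. Under (4) alone, no uniformly valid test detects even linear Gaussian endogeneity at a polynomial rate. The test of $H_0$ below, applied to the observations with $X$ in a fixed box, detects (5) whenever $\delta_n\to0$ and $n^{1/2}\delta_n\to\infty$.

## 3 An Exogeneity Test

### 3.1 The Test Statistic

The construction combines several familiar devices. We remove nuisance functions by comparing sorted neighbors (Yatchew, 1997), form quadratic statistics in residuals (Fan and Li, 1996), search over scales (Horowitz and Spokoiny, 2001), and add a worst-case bias to the critical value (Armstrong and Kolesár, 2018).

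Let $\nu$ be a probability measure with full support on $(0,\infty)$ and $\int q^{-2}\nu(dq)<\infty$, such as a lognormal distribution. Set

$$j_n=\lceil\tfrac13\log_2n\rceil,\quad J=2^{j_n},\quad k=3+\lfloor\log n\rfloor,\quad \bar L=L\Big[\int(1+2/q)^2\nu(dq)\Big]^{1/2}.$$

Divide the range of $(P,Y)$ into $J^2$ equal squares. Within each square, sort households by income, breaking ties by index. Form consecutive *blocks* of $k$ households and discard the fewer than $k$ that remain.

Let $Z_i(q)=I(Q_i\le q)$. In each block, regress $Z_i(q)$ on a constant and $P_i$. Denote the residuals by $\hat e_i(q)$, and set $\hat e_i=0$ for discarded households. Then $\hat e(q)=MZ(q)$, where $M$ is an orthogonal projection that depends only on recorded prices and incomes.

For $0\le j\le j_n$, divide $[0,1]^3$ into dyadic cubes of side $2^{-j}$. Let $\kappa_j$ be the largest number of observations in a cube. Let the matrix $K_j$ have $(i,i')$ entry one if $i\ne i'$ and the two households share a cube but not a block, and zero otherwise. Define

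$$T_j=\int\hat e(q)'K_j\hat e(q)\,\nu(dq). \tag{6}$$

For a dyadic price interval $\mathcal I$ of length $2^{-j}$ that contains $n_{\mathcal I}$ observations, put

$$B_{\mathcal I}=k\bar LJ2^{-j}+\frac{Ln_{\mathcal I}}{8J^2},\qquad \beta_j=\sum_{\mathcal I}B_{\mathcal I}^2,\qquad B=B_{[0,1]}.$$

Then $\beta_j\le B^2$ and $B=O(n^{1/3}\log n)$. With $t_j=\log[2j(j+1)/\alpha]$ and $\|\cdot\|_F$ the Frobenius norm, the critical values are

$$c_j=\tfrac12\|MK_jM\|_F\,t_j^{1/2}+\kappa_jt_j+2\beta_j. \tag{7}$$

The test rejects $H_0$ if $T_j>c_j$ for some $1\le j\le j_n$. It does not require an estimate of $G$.

### 3.2 Size and Power

For a bounded measurable function $u(q,x)$, define

$$\tilde u(q,X)=u(q,X)-E[u(q,X)\mid P,Y],\qquad \rho(u)^2=\int E\,\tilde u(q,X)^2\,\nu(dq).$$

Thus $\rho(F)=0$ if and only if $Q$ is independent of $W$ given $(P,Y)$.

Say that a function has Hölder-$s$ norm at most $C_0$ if its derivatives through order $\lceil s\rceil-1$ are bounded by $C_0$, and those of that order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $C_0$. Fix $3/4<s_1<s_2<\infty$ and $C_0\ge1$, and let

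$$\rho_n(s)=\left(\frac{\sqrt{\log\log n}}{n}\right)^{2s/(4s+3)}.$$

Let $\mathcal A_n(c)$ be the set of distributions with the following properties:

- $X$ has a density between $1/C_0$ and $C_0$.
- $F=m+\Delta$ for some $m\in\mathcal M$.
- For some $s\in[s_1,s_2]$, every $\Delta(q,\cdot)$ has Hölder-$s$ norm at most $C_0$, and $\rho(F)\ge c\rho_n(s)$.

**Theorem 1.** *Let $0<\alpha<1$.*

*(a) In every null model and for every $n$, the probability of rejection given $X_1,\dots,X_n$ is at most $\alpha$.*

*(b) Fix any distribution of $X$ and any $m\in\mathcal M$. Let $F_n=m+\delta_n\Delta_n$, where $\Delta_n$ converges uniformly to a bounded $\Delta$ with $\rho(\Delta)>0$. If $n^{1/2}\delta_n\to\infty$, the power tends to one. In particular, the test is consistent against every distribution in which $Q$ and $W$ are dependent given $(P,Y)$.*

*(c) There is a $\bar c<\infty$ such that the power tends to one uniformly over $\mathcal A_n(\bar c)$.*

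*(d) There is a $\underline c>0$ such that every sequence of tests with level $\alpha$ in all null models satisfies*

$$\limsup_{n\to\infty}\ \inf_{\mathcal A_n(\underline c)}\Pr(\text{reject})\le\alpha.$$

By (c) and (d), $\rho_n(s)$ is the optimal adaptive rate, including the iterated logarithm. The proof of (d) uses a single null distribution. Hence ignorance of the demand function, the error distribution and the design has no cost in the rate.

Validity and consistency also extend to an arbitrary known error density $f_\epsilon$, in levels or logs, under Assumption 2(ii). With $\epsilon$ measured in the units of $P$, replace $L/(8J^2)$ in $B_{\mathcal I}$ by $\sup_{|t|\le1/J}\int|f_\epsilon(e-t)-f_\epsilon(e)|\,de$. Appendix A.3 gives the argument.

### 3.3 Chi-Square Approximation and Efficiency

The same residuals give a valid nonparametric counterpart of BHP's approximation. Choose a bounded measurable function $\psi(q,x)$ with values in $\mathbb R^d$. For each block $b$, define an element of $L^2(\nu)^d$ by

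$$R_b(q)=\sum_{i\in b}\psi(q,X_i)\hat e_i(q).$$

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat\Omega=n^{-1}\sum_bR_b\otimes R_b$. In a null model, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator $\Omega$ of $\tilde\psi(\cdot,X)\xi(\cdot)$, where $\xi(q)=I(Q\le q)-F(q\mid X)$.

When $d=1$, $|\psi|\le1$ and $\alpha<1/2$, put $S_b=\int R_b\,d\nu$, $S=\sum_bS_b$ and $\hat v=\sum_bS_b^2$. The *directed test* rejects if

$$S>B+z_\alpha(\hat v+n^{3/4})^{1/2},\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

**Theorem 2.**

*(a) In every fixed null model,*

$$n^{-1}\Big\|\sum_bR_b\Big\|^2\to^d\sum_l\lambda_l\chi_l^2,\qquad \sum_l|\hat\lambda_l-\lambda_l|\to^p0,$$

*where the $\chi_l^2$ are independent $\chi^2(1)$ variables.*

*(b) In every null model and for $n\ge2$, the directed test rejects with probability at most $\alpha+C_\alpha n^{-1/4}\log n$, where $C_\alpha$ depends only on $\alpha$.*

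*(c) Fix a null distribution $\mathbb P_0$. Let $g_\psi=\int\tilde\psi(q,X)\xi(q)\,\nu(dq)$, and suppose that $\sigma_\psi^2=E_0g_\psi^2>0$. Against $d\mathbb P_n=(1+cn^{-1/2}g_\psi)\,d\mathbb P_0$ with $c>0$, the power of the directed test tends to $\Phi(c\sigma_\psi-z_\alpha)$. This is also the limiting power of the most powerful level-$\alpha$ test of $\mathbb P_0$ against $\mathbb P_n$.*

If $\Omega\ne0$, simulating $\sum_l\hat\lambda_l\chi_l^2$ gives asymptotically exact critical values for the statistic in (a). These do not use $L$.

## 4 A Sign Test for Errors in Levels

Now suppose that $P^\star=P+\epsilon$, with $\epsilon$ independent of $(X,U)$. The normalization $P\in[0,1]$ is achieved by choosing the unit of the good and absorbing a constant into $\epsilon$. We assume (2) and drop Assumption 1, so the error may be discrete or degenerate. Under $H_0$, averaging (2) over $\epsilon$ gives

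$$m(q\mid p,y)\le m(q\mid p+t,\,y+tq). \tag{8}$$

We adapt the matched-pairs idea of Hore et al. (2025) by comparing each pair at the quantity where their recorded budget lines cross.

Fix a bounded continuous scalar function $\psi(q,x)$. Divide the range of $(P,Y)$ into $\lceil n^{1/2}\rceil^2$ equal squares. From each square with at least two households, take the two with the smallest indices. Keep the pair if it can be labeled $(i,i')$ so that

$$P_i<P_{i'},\qquad q_{ii'}:=\frac{Y_{i'}-Y_i}{P_{i'}-P_i}>0,\qquad \psi(q_{ii'},X_i)>\psi(q_{ii'},X_{i'}).$$

Let $N_+$ count the kept pairs with $Q_i\le q_{ii'}<Q_{i'}$, and let $N_-$ count those with $Q_{i'}\le q_{ii'}<Q_i$. Reject if $N_+$ exceeds the $1-\alpha$ quantile of the binomial distribution with $N_++N_-$ trials and success probability $1/2$.

**Theorem 3.** *In the model of this section, the sign test has level $\alpha$ under $H_0$ for every $n$ and every error distribution. Suppose that $X$ has a fixed density between $1/C_0$ and $C_0$, and that $\psi(q,p,y,\cdot)$ is nonconstant for some $q>0$, $p$ and $y$. Then the power against $F_n=m+\delta_n\psi$ tends to one whenever $m$ is a conditional distribution function satisfying (8) and $n^{1/2}\delta_n\to\infty$.*

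## 5 Conclusions

Testing exogeneity under Berkson errors does not require a specification of demand. With smooth errors, the Slutsky inequality supplies enough regularity for finite-sample validity and rate-optimal power. With errors in levels, it suffices by itself for a valid test with a root-$n$ detection threshold in a chosen direction.

The results have limits. The bias allowance in (7) is a worst-case bound, and it can be very conservative at survey sample sizes when the errors or the budget share are small. The procedures of Theorems 2(a) and 3 do not use it. We have not studied the tests numerically, and Theorem 1(c) does not cover $s\le3/4$. Finally, as in BHP's test, the error distribution may not vary with the instrument.

## A Appendix

### A.1 Proof of Proposition 1

**Part (a).** Let $X$ be uniform on $[0,1]^3$, and let $X$, $U$ and $\epsilon\sim N(0,\sigma^2)$ be independent. Set $\log Q=\theta-(P+\epsilon)+\Phi^{-1}(U)$. In logarithmic variables, $G^{-1}(p,y,z)=\Phi(z+p-\theta)$, which is bounded and has bounded derivatives. The maximum likelihood estimator $\hat\theta$ is the sample mean of $\log Q_i+P_i$, so BHP's assumptions hold.

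Their averaged indicator is

$$\iota_i=\Phi\big([\Phi^{-1}(\tau)+\hat\theta-\log Q_i-P_i]/\sigma\big),$$

which is Lipschitz in $\hat\theta$. With $\epsilon'$ an independent copy of $\epsilon$, its sample mean converges in probability to

$$\tau'=\Pr[\Phi^{-1}(U)-\epsilon+\epsilon'\le\Phi^{-1}(\tau)]=\Phi\left(\frac{\Phi^{-1}(\tau)}{\sqrt{1+2\sigma^2}}\right)\ne\tau.$$

The smoothed process integrates over the unit square to $n^{-1}\sum_i(\iota_i-\tau)+O_p(h)$. By the Cauchy–Schwarz inequality, their statistic is at least $nh^2[(\tau'-\tau)^2+o_p(1)]$. This diverges under their bandwidth condition.

The mean of their reference variable is at most the trace of their estimated covariance operator. For a kernel $\mathcal K$, this trace is at most $\tau(1-\tau)(\int\mathcal K^2)^2$. Their critical values are therefore bounded, by Markov's inequality.

**Part (b).** Suppose that $U$ is independent of $P$, and let $g(U)$ be bounded with mean zero. For all real $t$,

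$$0=E[g(U)e^{\mathrm itP}]=E[g(U)e^{\mathrm itV}]\,E[e^{\mathrm it\pi(Y,W)}].$$

The last factor is entire and equals one at zero, so its zeros are isolated. By continuity, $E[g(U)e^{\mathrm itV}]=0$ for all $t$. Hence $U$ is independent of $V$, and therefore of $(V,Y,W)$. This gives $H_0$. The converse is immediate.

**Part (c).** Write $\delta=\delta_n\le1/2$. The variable $V-W=P-2W$ is independent of $(P,Y)$. Consider the rival model

$$\log Q=-(1-\delta)\log P^\star+\zeta',$$

where $\epsilon$ is independent of $(X,\zeta')$, and $\zeta'$ has density $f_d$ given $X$ when $P-2W=d$. Let $\phi_d$ be the normal density with mean $\delta d$ and variance $1+\sigma^2-(1-\delta)^2\sigma^2\in[1,1+\sigma^2]$. The choice $f_d=\phi_d$ reproduces the distribution of $(Q,X)$ in (5). We perturb it so that (4) holds.

Let $z_0$ be the $\tau$ quantile of $\phi_0$, let $\omega=C\sqrt{\log n}$, and put

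$$\chi(z)=e^{-(z-z_0)^2}\cos[\omega(z-z_0)],\qquad a_d=\tau-\int_{-\infty}^{z_0}\phi_d.$$

Set $f_d=\phi_d+a_d\chi'$ if $|d|\le\omega$, and $f_d=\phi_0$ otherwise. Since $|a_d|\le\delta|d|$, we have $|a_d\chi'|/\phi_d=O(\delta\omega^2)=o(1)$, uniformly in $z$ and $|d|\le\omega$. For large $n$, each $f_d$ is thus a positive density with $\tau$ quantile $z_0$. Also, $\zeta'$ is independent of $(P,Y)$. So (4) holds with $U$ the probability integral transform of $\zeta'$.

Let $\varphi_v$ be the $N(0,v)$ density. Completing the square gives

$$\|\chi*\varphi_v\|_1\le\sqrt\pi\exp\left(-\frac{v\omega^2}{2(1+2v)}\right).$$

Take $2v=(1-\delta)^2\sigma^2$ and use $\chi'*\varphi_{2v}=(\chi*\varphi_v)*\varphi_v'$. The total variation distance between the two distributions of $(Q,X)$ is then at most $\Pr(|V-W|>\omega)+O(e^{-c\omega^2})$, where $c>0$ depends only on $\sigma$. For large $C$ this is $o(1/n)$. The distance between the two samples therefore tends to zero. ∎

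### A.2 Three Lemmas

For vector-valued functions of $q$, write $\langle u,v\rangle=\int u(q)'v(q)\,\nu(dq)$ and $\|u\|^2=\langle u,u\rangle$. In these expressions, a function $u(q,x)$ stands for the vector with entries $u(q,X_i)$. Write $\mathbf X=(X_1,\dots,X_n)$ and $\xi=Z-F$.

We omit the subscript $j$ when the level is understood. Let $A=MKM$, and let $\Gamma$ be the matrix whose columns indicate membership in the cubes $\mathcal C$. Since $M$ is block diagonal and $K$ vanishes within blocks, $A$ has zero diagonal. The row sums of $K$ are at most $\kappa$. The matrix $\Gamma\Gamma'-K$ is a direct sum of matrices of ones of order at most $k$. Hence

$$\|A\|_{op}\le\|K\|_{op}\le\kappa,\quad \|A\|_F^2\le n\kappa,\quad \|\Gamma\|_{op}^2=\kappa,\quad \|\Gamma\Gamma'-K\|_{op}\le k. \tag{A.1}$$

**Lemma 1.** *Let $m\in\mathcal M$ and $r=Mm$. For every $\mathbf X$ and $0\le j\le j_n$,*

$$\int\sum_{\mathcal C}\Big(\sum_{i:X_i\in\mathcal C}|r_i(q)|\Big)^2\nu(dq)\le\beta_j.$$

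*Consequently $\|r\|^2$, $\|\Gamma'r\|^2$ and $|\langle r,Kr\rangle|$ are at most $\beta$, and $\|Kr\|^2\le\kappa\beta$.*

*Proof.* We first show that $m(q\mid p,\cdot)$ has total variation at most $L(1+2/q)$. Under Assumption 2(ii), this follows from (3). Under Assumption 2(i), take $y<y'$ and $t=(y'-y)/q$. By (2) and Assumption 1(ii),

$$m(q\mid p,y)\le\int H(q\mid p^\star+t,y')\,\mu_p(dp^\star)\le m(q\mid p,y')+L(y'-y)/q.$$

The negative variation is thus at most $L/q$. The net change is at most one, so the total variation is at most $1+2L/q$.

Now fix $q$ and a dyadic price interval $\mathcal I$ of length $1/J$, with endpoints $p_-$ and $p_+$. By Assumption 1(i), $m(q\mid p,y)$ is within $L/(8J^2)$ of its linear interpolant between $p_-$ and $p_+$. For a block $b$ with prices in $\mathcal I$, let $o_b^\pm$ be the oscillation of $m(q\mid p_\pm,\cdot)$ over the block's income range. Replace the two endpoint values in the interpolant by their midranges. This shows that, on the block, $m$ is within

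$$e_b=\frac{L}{8J^2}+\frac{o_b^-+o_b^+}{2}$$

of an affine function of $p$. The projection $M$ annihilates that function, so

$$\sum_{i\in b}|r_i(q)|\le k^{1/2}\Big(\sum_{i\in b}r_i(q)^2\Big)^{1/2}\le ke_b.$$

The income ranges of these blocks overlap only at endpoints. Hence $\sum_bo_b^\pm\le L(1+2/q)$, and

$$\sum_{i:P_i\in\mathcal I}|r_i(q)|\le kL(1+2/q)+\frac{Ln_{\mathcal I}}{8J^2}.$$

For an interval $\mathcal I$ of length $2^{-j}$, add $J2^{-j}$ such bounds. By Minkowski's inequality, the $L^2(\nu)$ norm of $\sum_{P_i\in\mathcal I}|r_i|$ is at most $B_{\mathcal I}$. Each cube lies over one such interval, and a sum of squares of nonnegative numbers is at most the square of their sum. This proves the displayed bound. The consequences follow because the entries of $K$ lie in $[0,1]$ and vanish across cubes. ∎

**Lemma 2.** *For any fixed distribution of $X$ and bounded measurable $u$, $E\|Mu-\tilde u\|^2=o(n)$.*

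*Proof.* By dominated convergence it suffices to fix $q$. Let $\bar u=E[u\mid P,Y]$, so that $Mu-\tilde u=M\bar u-(I-M)\tilde u$. Given all prices and incomes, the $\tilde u_i$ are independent, bounded and centered. Moreover, $\operatorname{tr}(I-M)\le2n/k+kJ^2=o(n)$. Hence $E\|(I-M)\tilde u\|^2=o(n)$.

Given $\eta>0$, choose a continuous $v$ on $[0,1]^2$ with $E(\bar u-v)^2\le\eta$. Since $M$ annihilates block constants, uniform continuity gives $\|Mv\|^2=o(n)$. Thus $E\|M\bar u\|^2\le2n\eta+o(n)$, and $\eta$ is arbitrary. ∎

**Lemma 3.** *Take any sequence of distributions and nonrandom levels $j\in[1,j_n]$, and let $\Theta=\|\Gamma'MF\|$. Suppose that*

$$\Pr\big(\Theta^2\ge\sqrt{n\kappa t}\,\big)\to1,\qquad \sqrt{n\kappa}+\kappa t+\beta+k\|MF\|^2=o_p(\Theta^2).$$

*Then $\Pr(T_j>c_j)\to1$.*

*Proof.* Expand

$$T=\langle\xi,A\xi\rangle+2\langle AF,\xi\rangle+\langle MF,KMF\rangle. \tag{A.2}$$

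By (A.1), the last term is at least $\Theta^2-k\|MF\|^2$. Given $\mathbf X$, the first two terms have mean zero. Computing their variances for each $q$ and applying Jensen's inequality bounds their standard deviations by

$$\|A\|_F\le\sqrt{n\kappa}\qquad\text{and}\qquad\|AF\|\le\sqrt\kappa\,\Theta+k\|MF\|.$$

Both are $o_p(\Theta^2)$, because $\kappa\le\sqrt{n\kappa}$, $k\|MF\|\le k+k\|MF\|^2$ and $k=O(\sqrt{n\kappa})$. Hence $T\ge[1-o_p(1)]\Theta^2$, whereas $c_j\le[1/2+o_p(1)]\Theta^2$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Condition on $\mathbf X$, fix $j$, and use (A.2) with $F=m$.

For fixed $q$, the $\xi_i(q)$ are independent centered Bernoulli variables. By Hoeffding's lemma, $Ee^{u\xi_i(q)}\le e^{u^2/8}=Ee^{ug_i/2}$ for all real $u$, where the $g_i$ are independent standard normal. Since $A$ has zero diagonal, the quadratic form is affine in each coordinate. We may therefore replace the $\xi_i(q)$ by $g_i/2$ one at a time.

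Let $a_l$ be the eigenvalues of $A$, which sum to zero. Apply Jensen's inequality over $q$, and use $-\log(1-u)-u\le u^2/[2(1-|u|)]$. For $0<\lambda<2/\kappa$, this gives

$$\log Ee^{\lambda\langle\xi,A\xi\rangle}\le-\frac12\sum_l\log(1-\lambda a_l/2)\le\frac{\lambda^2\|A\|_F^2}{16(1-\lambda\kappa/2)}.$$

A variable whose log moment generating function is at most $v\lambda^2/[2(1-c\lambda)]$ for $0<\lambda<1/c$ exceeds $\sqrt{2vt}+ct$ with probability at most $e^{-t}$ (Boucheron et al., 2013, Section 2.4). So, with probability at least $1-e^{-t}$,

$$\langle\xi,A\xi\rangle\le\tfrac12\|A\|_F\sqrt t+\tfrac12\kappa t.$$

The second term in (A.2) is a sum of independent centered variables, the $i$th of which has range of length at most $2\|(Am)_i\|$. By Lemma 1, $\|Am\|^2\le\|Kr\|^2\le\kappa\beta$. By Hoeffding's inequality, with probability at least $1-e^{-t}$ this term is at most $\sqrt{2t\kappa\beta}\le\kappa t/2+\beta$.

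The third term is at most $\beta$, again by Lemma 1. Therefore

$$\Pr(T_j>c_j\mid\mathbf X)\le2e^{-t_j}=\frac{\alpha}{j(j+1)}.$$

Summing over $j$ proves (a).

**Part (b).** The dyadic cubes form a countable family that determines signed measures. Since $\rho(\Delta)>0$, there is a cube $\mathcal C$ at a fixed level $j\ge1$ such that $\theta(q)=E[I(X\in\mathcal C)\tilde\Delta(q,X)]$ is nonzero in $L^2(\nu)$. By Lemma 2, uniform convergence and the law of large numbers,

$$n^{-1}\sum_{X_i\in\mathcal C}(M\Delta_n)_i\to^p\theta\quad\text{in }L^2(\nu).$$

Lemma 1 then gives

$$\Theta\ge n\delta_n[\|\theta\|-o_p(1)]-B,\qquad \|MF_n\|^2\le2B^2+O(n\delta_n^2).$$

We have $\kappa\le n$, $kB^2=o(n)$ and $n\delta_n^2\to\infty$, and $t$ is fixed. So Lemma 3 applies. For a fixed alternative, take any $m\in\mathcal M$, $\Delta_n=F-m$ and $\delta_n=1$.

For the extension to an arbitrary density, the substituted quantity bounds the interpolation error in Lemma 1, so the proof of (a) is unchanged. That quantity tends to zero by continuity of translation in $L^1$, so $\beta=o(n^2)$. Against a fixed alternative, Lemma 2 applied to $F$ gives $\Theta\ge n[\|\theta\|-o_p(1)]$. Since $\|MF\|^2\le n$, Lemma 3 applies again.

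**Part (c).** Take any sequence of distributions in $\mathcal A_n(\bar c)$, with smoothness indices $s=s(n)$. All bounds below are uniform over $s\in[s_1,s_2]$. Write $|\cdot|_2$ for the $L^2$ norm under the product of $\nu$ and Lebesgue measure. Put

$$g=\int_0^1\Delta\,dw,\qquad D=\Delta-g,\qquad d=|D|_2.$$

Since $\rho(F)=\rho(D)\le C_0^{1/2}d$, we have $d\ge\bar c\,C_0^{-1/2}\rho_n(s)$.

Choose $h=2^{-j}$ with $h^s\le\rho_n(s)<(2h)^s$. Because $s_1>3/4$ and $s_2<\infty$, both $1/h$ and $nh^3$ grow at least as positive powers of $n$. In particular, $1\le j\le j_n$ and $t\le3\log\log n$ for large $n$. With $\Lambda=n^2h^3d^2$, the choice of $h$ gives

$$\Lambda\ge2^{-3/2}\,\bar c^{\,2}C_0^{-1}\,nh^{3/2}\sqrt{\log\log n}. \tag{A.3}$$

It follows that $nd^2/k\to\infty$.

By Chernoff's inequality, with probability tending to one every cube contains between $nh^3/(2C_0)$ and $2C_0nh^3$ observations. On this event,

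$$\kappa\le2C_0nh^3,\qquad k\beta=O(k^3n^{2/3}h)=o(nh^{3/2}). \tag{A.4}$$

*Step 1: approximation.* Let $\bar D$ be the Lebesgue average of $D$ on each cube. We claim that for every $\eta>0$ there is a $C_\eta$ such that, for large $n$,

$$|D-\bar D|_2\le\eta d+C_\eta h^s.$$

The argument is similar to one in Arias-Castro et al. (2018). Group the cubes into dyadic cubes of side $Rh$, with $R$ fixed. On each larger cube, $D(q,\cdot)$ is within $C(Rh)^s$ of a Taylor polynomial of bounded degree. By scaling and equivalence of norms on polynomials, the $L^2$ distance between this polynomial and its averages over the small cubes is at most $C/R$ times its $L^2$ norm. The triangle inequality gives $|D-\bar D|_2\le Cd/R+C'(Rh)^s$, and the claim follows for large $R$.

Let $a=1/(72C_0^3)$, and fix $\eta\le1/4$ with $5C_0\eta^2\le a/4$. For large $\bar c$, we have $|D-\bar D|_2\le2\eta d$, and hence $d/2\le|\bar D|_2\le d$. The quantity $\|D-\bar D\|^2$ is a sum of independent bounded nonnegative terms, with mean at most $4C_0\eta^2nd^2$. By Chebyshev's inequality, with probability tending to one,

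$$\|D-\bar D\|^2\le and^2/4. \tag{A.5}$$

*Step 2: the projection preserves the signal.* Condition on all prices and incomes. With probability tending to one, each dyadic square of side $h$ contains at least $nh^2/(2C_0)$ households. At most $k(Jh)^2=o(nh^2)$ of them are discarded, so the square contains at least $nh^2/(3C_0k)$ blocks.

On such a square, $\bar D$ depends only on $(q,w)$ and integrates to zero in $w$. The conditional density of $W$ is at least $C_0^{-2}$. Hence the conditional variance of $\bar D(q,X_i)$ is at least $C_0^{-2}\int\bar D^2dw$. The $W_i$ are conditionally independent, and $M$ has trace at least $k-2$ on each block. The conditional mean of $\|M\bar D\|^2$ is therefore at least

$$\frac{k-2}{k}\,\frac{n}{3C_0^3}\,|\bar D|_2^2\ge2and^2.$$

The block contributions are conditionally independent, nonnegative and $O(k)$, so the conditional variance is $O(k)$ times the conditional mean. Since $nd^2/k\to\infty$, we obtain $\|M\bar D\|^2\ge and^2$ with probability tending to one. Together with (A.5), this gives

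$$\langle\bar D,MD\rangle\ge\|M\bar D\|\big(\|M\bar D\|-\|D-\bar D\|\big)\ge and^2/2.$$

The sample vector $\bar D$ equals $\Gamma\gamma$, where $\|\gamma\|=h^{-3/2}|\bar D|_2\le h^{-3/2}d$. By the Cauchy–Schwarz inequality, $\|\Gamma'MD\|\ge a\Lambda^{1/2}/2$.

*Step 3: the remaining terms.* If $s\le1$, then $g$ varies by $O(J^{-s})$ on a block. If $s>1$, it is within $O(J^{-\min(s,2)}+\ell_b)$ of an affine function of $p$, where $\ell_b$ is the length of the block's income range. Since $\ell_b\le1/J$ and $\sum_b\ell_b\le J$, in both cases

$$\|Mg\|^2=O\big(nJ^{-2\min(s,2)}+k\big)=o(nd^2).$$

By (A.1), (A.4) and Lemma 1, both $\|\Gamma'Mg\|^2$ and $\|\Gamma'Mm\|^2$ are $o_p(\Lambda)$. Since $F=m+g+D$, it follows that $\Theta^2\ge a^2\Lambda/16$ with probability tending to one.

For large $\bar c$, (A.3) and (A.4) now give the first condition of Lemma 3. They also give $\sqrt{n\kappa}+\kappa t+k\beta=o_p(\Lambda)$. Finally, $k\|MF\|^2=O_p(k\beta+knd^2)=o_p(\Lambda)$, because $k=o(nh^3)$. Lemma 3 proves (c).

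**Part (d).** We use a mixture over scales, as in Spokoiny (1996). Fix $0<q_1<q_2$. Under $\mathbb P_0$, let $X$ be uniform, and let $Q=U$ be independent of $X$ and equally likely to be $q_1$ or $q_2$. This is a null model for any errors that satisfy Assumption 1.

Let $\mathcal J$ be the set of integers $j$ such that $2^{-js_j}=\rho_n(s_j)$ for some $s_j\in[s_1,s_2]$. Its size is of order $\log n$. Take a compactly supported orthonormal wavelet with $\lceil s_2\rceil$ continuous derivatives (Daubechies, 1992). For $j\in\mathcal J$, choose $N_j\asymp2^{3j}$ products $\varphi_{jl}$ of three level-$j$ wavelets, with disjoint supports in $[0,1]^3$. These products are orthonormal across $j$ and $l$, and they integrate to zero in $w$.

Draw $j$ uniformly from $\mathcal J$ and draw independent uniform signs $\eta_l$. Keep $X$ uniform and set

$$u=\theta_jN_j^{-1/2}\sum_l\eta_l\varphi_{jl},\qquad \theta_j=c'\rho_n(s_j),\qquad \Pr(Q=q_1\mid X)=\frac{1+u(X)}2.$$

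Derivatives of $u$ of order $i\le\lceil s_2\rceil$ are $O(c'2^{j(i-s_j)})$. For small $c'$, the Hölder-$s_j$ norm of $u$ is therefore at most one. Moreover, $\rho(F)=\frac12\nu([q_1,q_2))^{1/2}\theta_j$. All these distributions thus belong to $\mathcal A_n(\underline c)$ for some $\underline c>0$.

The $\mathbb P_0$ expectation of the product of the sample likelihood ratios for $u$ and $u'$ is $(1+\int uu')^n$. This equals one if their levels differ. If both have level $j$, its average over the signs is at most

$$\cosh(n\theta_j^2/N_j)^{N_j}\le\exp\left(\frac{n^2\theta_j^4}{2N_j}\right)\le\exp\big(Cc'^4\log\log n\big).$$

For small $c'$ this is at most $(\log n)^{1/2}$. The chi-square divergence of the mixture from the null sample distribution is then at most $(\log n)^{1/2}/|\mathcal J|\to0$. So the average power of any level-$\alpha$ test is at most $\alpha+o(1)$. ∎

### A.4 Proof of Theorem 2

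**Part (a).** Let $a=M\psi$, componentwise. Then

$$R_b=\bar R_b+\sum_{i\in b}a_i\xi_i,\qquad \bar R_b=E[R_b\mid\mathbf X]=\sum_{i\in b}\psi_ir_i.$$

By Lemma 1 with $j=0$, both $\|\sum_b\bar R_b\|^2$ and $\sum_b\|\bar R_b\|^2$ are $O(B^2)=o(n)$. By conditional independence and Lemma 2,

$$E\Big\|\sum_i(a_i-\tilde\psi_i)\xi_i\Big\|^2\le E\|a-\tilde\psi\|^2=o(n).$$

Hence

$$n^{-1/2}\sum_bR_b=n^{-1/2}\sum_i\tilde\psi_i\xi_i+o_p(1). \tag{A.6}$$

The central limit theorem in Hilbert space gives the first claim.

Next,

$$E[\hat\Omega\mid\mathbf X]=n^{-1}\sum_b\bar R_b\otimes\bar R_b+n^{-1}\sum_iE[a_i\xi_i\otimes a_i\xi_i\mid\mathbf X].$$

The first term is $o(1)$ in trace norm. Replacing $a_i$ by $\tilde\psi_i$ changes the second by at most $n^{-1}\|a-\tilde\psi\|(\|a\|+\|\tilde\psi\|)=o_p(1)$ in trace norm. What remains is an average of independent, identically distributed operators with bounded trace norm and mean $\Omega$.

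The $R_b$ are conditionally independent with norms $O(k)$. So the conditional variances of $\operatorname{tr}\hat\Omega$, and of $\hat\Omega$ in Hilbert–Schmidt norm, are $O(k^3/n)$. Thus $\hat\Omega\to^p\Omega$ in that norm, and the traces converge. Each ordered eigenvalue converges by Weyl's inequality. The eigenvalues are nonnegative and their sums converge, so Scheffé's lemma gives the second claim.

**Part (b).** Condition on $\mathbf X$, and let $v=\operatorname{Var}(S)$. Lemma 1 gives $ES\le B$. Also, $|S_b|\le k$.

If $v\le n^{1/2}$, Chebyshev's inequality bounds the rejection probability by $z_\alpha^{-2}n^{-1/4}$. If $v>n^{1/2}$, the Berry–Esseen theorem gives

$$\Pr\big(S-ES>z_\alpha\sqrt v\big)\le\alpha+2kn^{-1/4}.$$

Since $E\hat v\ge v$ and $\operatorname{Var}(\hat v)\le nk^3$, we also have $\Pr(\hat v+n^{3/4}<v)\le k^3n^{-1/2}$. These bounds prove (b).

**Part (c).** Under $\mathbb P_0$, (A.6) and part (a) give $n^{-1/2}S=n^{-1/2}\sum_ig_{\psi,i}+o_p(1)$ and $\hat v/n\to^p\sigma_\psi^2$. Since $g_\psi$ is bounded and centered, the log likelihood ratio is

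$$cn^{-1/2}\sum_ig_{\psi,i}-c^2\sigma_\psi^2/2+o_p(1).$$

By contiguity and Le Cam's third lemma, $n^{-1/2}S\to^dN(c\sigma_\psi^2,\sigma_\psi^2)$ under $\mathbb P_n$. The critical value divided by $n^{1/2}$ tends to $z_\alpha\sigma_\psi$, which gives the stated power. The same expansion gives the same limit for the Neyman–Pearson test. ∎

### A.5 Proof of Theorem 3

For a kept pair, let $D_{ii'}=Z_i(q_{ii'})-Z_{i'}(q_{ii'})$. Under $H_0$ and given $\mathbf X$, these variables are independent, and by (8) they have nonpositive means. Given also their absolute values, the nonzero ones are independent and equal $+1$ with probability at most $1/2$. So $N_+$ is stochastically dominated by the reference binomial distribution, which proves validity.

For power, let $N=N_+-N_-$. By Hoeffding's inequality, the test rejects whenever $N>\sqrt{2n\log(1/\alpha)}$. Changing one household affects at most two squares, so $\operatorname{Var}(N)=O(n)$ by the Efron–Stein inequality. It therefore suffices to show that $EN/\sqrt n\to\infty$. With sums over kept pairs and functions evaluated at $q_{ii'}$,

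$$EN=\delta_nE\sum(\psi_i-\psi_{i'})-E\sum(m_{i'}-m_i).$$

Every term in the first sum is positive. By continuity, $\psi(q,p,y,w)-\psi(q,p',y',w')$ is bounded away from zero when $q$, $w$ and $w'$ lie in suitable open intervals and $(p,y)$ and $(p',y')$ lie in a suitable open rectangle. This rectangle contains a number of squares of order $n$. By the density bounds, each has probability bounded away from zero of containing exactly two households whose slope and instruments lie in these intervals. So the first expectation is at least $cn$ for some $c>0$.

The terms of the second sum are nonnegative by (8). We may thus extend that sum to all ordered pairs whose difference in $(P,Y)$ is some $e=(e_1,e_2)\in(0,n^{-1/2}]^2$. Its expectation is at most

$$C_0^2n^2\int_{(0,n^{-1/2}]^2}\int_{[0,1-e_1]\times[0,1-e_2]}\big[m(e_2/e_1\mid z+e)-m(e_2/e_1\mid z)\big]\,dz\,de.$$

The inner integral is the difference between the integrals of one $[0,1]$-valued function over a rectangle and over its translate by $e$. It is therefore at most $e_1+e_2$, and the whole expression is at most $2C_0^2\sqrt n$. Hence $EN\ge cn\delta_n-2C_0^2\sqrt n$, and $EN/\sqrt n\to\infty$. ∎
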